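\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\title{The Necessity of Lookahead in Two-Player Games\\ with Linear Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game-playing programs pair a fitted value function with lookahead, whose cost is exponential in its depth. We ask whether this cost can be avoided when the optimal value function is exactly linear in $d$ known features. With one player and a fixed number of actions, it is known that polynomially many model queries suffice. We show that a second player changes the answer. For turn-based zero-sum games with discount factor $\alpha$, horizon $h=1/(1-\alpha)$ and a fixed number of actions: (i) every algorithm needs $\exp(\Omega(\min\{h,\sqrt d\}))$ queries, even in deterministic games with two moves per position, (ii) this is tight up to polylogarithmic factors in the exponent, as shown by a new algorithm that uses $\exp(\tilde O(\sqrt d))$ queries, and (iii) in deterministic games, an algorithm limited to polynomially many tree searches needs lookahead of depth $\Omega(h)$ when $d=\lceil h^2\rceil$, while depth $O(h\log h)$ suffices for every choice of features. The characterization in (i) and (ii) also holds for stochastic games accessed through a simulator.
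\end{abstract}

\noindent\textbf{Keywords:} Markov Games, Approximate Dynamic Programming, Query Complexity

\section{Introduction}

In games such as chess and Go, the rules can be evaluated at any position, but there are far too many positions for exact dynamic programming. Successful programs therefore fit a value function and use it at the leaves of a lookahead tree \cite{silver}. The tree is the expensive part, and recent experiments ask how much of it is needed \cite{boige}.

Winnicki, Lubars, Livesay and Srikant \cite{wlls}, building on \cite{efroni}, studied this question for least-squares policy iteration in Markov decision processes (MDPs). With lookahead depth $H$ and rollout length $m$, their algorithm is stable when $\alpha^{m+H-1}\delta_{FV}<1$, where $\delta_{FV}$ is the norm of the least-squares fitting operator. They also show that it can diverge when this condition fails. The work of \cite{ws} shows that lookahead makes naive policy iteration converge in zero-sum games. These results concern particular algorithms. They leave open whether a better algorithm, given good features, could do without deep search.

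For one player, it could. Suppose that the optimal value function $J^*$ is linear in $d$ known features. The TensorPlan algorithm \cite{tensorplan} then finds near-optimal actions with a number of queries that is polynomial in $d$ and the horizon, for any fixed number of actions. Our goal is to settle the case of two players, which is the setting of the applications that motivated the question. To the best of our knowledge, neither a superpolynomial query lower bound for a fixed number of actions nor an upper bound subexponential in both $d$ and the horizon was known for games under this assumption.

Writing $h=1/(1-\alpha)$, we obtain the following results.
\begin{itemize}
\item We construct deterministic games with two moves per position and exactly linear $J^*$ in which every algorithm needs $\exp(\Omega(\min\{h,\sqrt d\}))$ queries to choose a good first move (Theorem~\ref{thm:lower}). This separates games from MDPs exponentially. When $d\ge h^2$, a search that ignores the features is optimal at constant relative accuracy, up to a constant factor in the exponent.
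\item We show that $\sqrt d$ is the right exponent. For a fixed number of actions, every turn-based stochastic game with linear $J^*$ can be solved with $\exp(\tilde O(\sqrt d))$ queries, where $\tilde O$ hides powers of $\log(dh/\varepsilon)$ and $\varepsilon$ is the accuracy (Theorem~\ref{thm:upper}).
\item We determine the worst-case depth of lookahead in deterministic games up to a logarithmic factor. With polynomially many searches, depth $\Omega(h)$ is necessary, and depth $O(h\log h)$ is sufficient regardless of $\delta_{FV}$ (Theorem~\ref{thm:depth}).
\end{itemize}
All bounds count queries to the model. Our algorithms use the whole feature matrix and are not computationally efficient. We have not optimized constants or logarithmic factors.

\subsection{Other Related Work}

Exponential query lower bounds for MDPs with linear optimal values were proved in \cite{was} with exponentially many actions, and in \cite{tensorplan,wsg} with polynomially many. Computational lower bounds appear in \cite{kane}. From \cite{was,wsg} we borrow the idea of hiding a vector at states that are hard to find, and from \cite{wsg} the use of repeated rounds on a hypercube with low-degree features. Our way of making the value function linear with two moves is different and needs both players. It rests on the classical fact that triangular truncation is unbounded on Hilbert-type matrices \cite{kp}. The polynomial bounds for games in \cite{xie,jly} assume linear dynamics, or stronger realizability and Bellman completeness conditions.

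Our upper bounds use the product of Bellman residuals introduced in \cite{tensorplan}, a volume argument similar to outlier removal \cite{dv}, and play between competing value estimates, as in \cite{jly}. The exponent $\sqrt d$ comes from a lemma in the spirit of Lovett's bound for the log-rank conjecture \cite{lovett}; see \cite{rothvoss,bks,hmst} for Gaussian proofs and non-Boolean versions. We prove the version we need using stochastic localization \cite{eldan}, viewed as a Gaussian observation process \cite{eam}.

\section{Preliminaries}

A turn-based game has a finite state space $\mathcal S$, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition distributions $P_{sa}$ and a discount factor $\alpha\in(0,1)$. The maximizer moves at states with $\sigma(s)=1$, and the minimizer at states with $\sigma(s)=-1$. An MDP is the case $\sigma\equiv1$. The game is deterministic if every $P_{sa}$ is a point mass. The Bellman operator is
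\[
(TJ)(s)=\begin{cases}\max_a\{r(s,a)+\alpha P_{sa}J\},&\sigma(s)=1,\\ \min_a\{r(s,a)+\alpha P_{sa}J\},&\sigma(s)=-1.\end{cases}
\]
It is an $\alpha$-contraction in $\norm{\cdot}_\infty$, and its unique fixed point is the value $J^*\in[0,h]^{\mathcal S}$ of the game \cite{shapley}. We often use $\alpha^t\le e^{-t/h}$. An action $a$ is \emph{$\varepsilon$-optimal} at $s$ if $|J^*(s)-r(s,a)-\alpha P_{sa}J^*|\le\varepsilon$. A greedy action for $J$ is $\varepsilon$-optimal whenever $\norm{J-J^*}_\infty\le\varepsilon/2$.

Let $\Phi\in\mathbb R^{|\mathcal S|\times d}$ be the feature matrix.

\begin{assumption}\label{ass:linear}
$J^*=\Phi\theta^*$ for some $\theta^*\in\mathbb R^d$.
\end{assumption}

An algorithm is given $\mathcal S,\sigma,\alpha,\Phi$ and a state $s_0$, and may be randomized. A \emph{query} at a state $s$ returns $r(s,a)$ and $P_{sa}$ exactly, for every $a$. Any state may be queried. In a deterministic game, a \emph{search of depth $H$} from $s$ queries all states reachable in fewer than $H$ moves. It costs at most $A^H$ queries and determines $(T^HJ)(s)$ for every $J$.

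We define the scaled Bellman residuals
\[
u_{sa}(J)=\frac{\sigma(s)}{4h}\bigl(J(s)-r(s,a)-\alpha P_{sa}J\bigr).
\]
They are affine in $J$, are at most $1$ in absolute value when $\norm J_\infty\le2h$, and satisfy
\begin{equation}\label{eq:res}
\bigl|\min_a u_{sa}(J)\bigr|=\frac{|J(s)-(TJ)(s)|}{4h},\qquad |u_{sa}(J)-u_{sa}(J')|\le\frac{\norm{J-J'}_\infty}{2h}.
\end{equation}

\section{Lookahead With Linear Value Function Approximation}

\subsection{Least Squares And The Single-Player Case}

We first record two benchmarks. Part (a) is the contraction argument of \cite{tvr,wlls}, and part (b) is TensorPlan \cite{tensorplan} without noise. Short proofs are in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
Consider a deterministic game that satisfies Assumption~\ref{ass:linear}.
\begin{enumerate}
\item[(a)] There are at most $d$ states such that least-squares fitting of $T^HJ_k$ at those states converges to $J^*$ when $H=\lceil h\ln(2d)\rceil$. Thus $dA^H$ queries determine $J^*$.
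\item[(b)] If the game is an MDP and $0<\varepsilon<h$, then $\binom{d+A}{A}\lceil h\ln(h/\varepsilon)\rceil$ queries suffice to find an $\varepsilon$-optimal action at $s_0$.
\end{enumerate}
\end{proposition}

We now show that no bound like (b) holds for games.

\subsection{A Counterexample For Every Algorithm}\label{sec:construction}

The games are indexed by a hidden vector $z\in\{\pm1\}^p$. In each round, the players take turns writing guesses of $z$, one bit per move. A completed round leaves a payoff that depends on $z$. The next round pays it out, with the new guesses substituted for $z$. We arrange that writing the true bits is optimal, although the rewards do not involve $z$.

Fix $k=1000$. Let $\sigma_i=(-1)^{i+1}$ for $1\le i\le k$. Let $B_{il}=\sigma_i/(l-i)$ when $l-i$ is odd, and $B_{il}=0$ otherwise. The matrix $B$ is symmetric with zero diagonal. Define
\[
G(w)=\sum_i\sigma_iw_i+\tfrac12w^\top Bw,\qquad c_i=\sum_{\substack{1\le l\le k-i\\ l\text{ odd}}}\frac1l,\qquad \lambda_i=\frac{c_i}{c_1+\dots+c_k}.
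\]

\begin{lemma}\label{lem:G}
Let $w\in[-1,1]^k$.
\begin{enumerate}
\item[(a)] $\lambda_i\norm{\nabla G(w)}_1\le0.9c_i$ and $c_i\le5$ for every $i$.
\item[(b)] If $w_l\le1/5$ for $l<i$ and $w_l=1$ for $l>i$, then $\sigma_i\,\partial_iG(w)\ge c_i$.
\end{enumerate}
\end{lemma}

Let $p\le h/10^4$ be a positive integer, and put $\beta=\alpha^{kp}\ge1-kp/h\ge0.9$. For $X\in\{\pm1\}^{k\times p}$, $v\in[-1,1]^p$ and $Y\in\{0,\pm1\}^{k\times p}$ with rows $y^1,\dots,y^k$, set
\[
C(X,v)=p\,G(Xv/p),\qquad R(X,Y)=\sum_i\lambda_iC(X,y^i).
\]

\paragraph{The base game.} A state is a pair $(X,Y)$, where $X$ holds the guesses of the previous round and $Y$ those of the current round. The first $t$ entries of $Y$, in row-major order, are nonzero and the rest are zero, with $0\le t<kp$. If the first zero is at position $(i,j)$, then player $\sigma_i$ chooses $b\in\{\pm1\}$ and writes it there, producing $Y^b$. The reward is
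\[
\alpha^{-t}\bigl(R(X,Y^b)-R(X,Y)\bigr).
\]
The next state is $(X,Y^b)$, or $(Y^b,0)$ if $Y^b$ is full. There is also an initial state $s_0$, where the maximizer chooses $b\in\{\pm1\}$, receives $0$ and moves to $(bX_0,0)$. Here all entries in row $i$ of $X_0$ equal $\sigma_i$.

These rewards lie in $[-5,5]$, as shown in Appendix~\ref{app:lower}. We bring them into $[0,1]$ by the map $r\mapsto(r+5)/10$.

\paragraph{The game $\mathcal G_z$.} Call $(X,Y)$ \emph{forced} if some completed row of $Y$ satisfies $\ip{y^l,z}>p/5$. At a forced state, both actions have the effect that $b=z_j$ has in the base game. At all other states, $\mathcal G_z$ agrees with the base game.

\begin{proposition}\label{prop:linear}
There is one feature matrix with $2+p(p+1)/2$ columns for which every $\mathcal G_z$ satisfies Assumption~\ref{ass:linear}. In $\mathcal G_z$, the optimal value of action $+1$ at $s_0$ minus that of action $-1$ is $\alpha k\ip{\one,z}/5$.
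\end{proposition}

\begin{remark}
Part (a) of Lemma~\ref{lem:G} bounds the immediate gain from writing a false bit, and part (b) bounds the later loss from below. Together they require the total variation of $G$, along the path from $\one$ to $0$ that lowers one coordinate at a time, to exceed its Lipschitz constant in $\norm\cdot_\infty$. With one player, $G$ would have to be monotone along this path, which makes that impossible. With two players the signs can alternate.
\end{remark}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that $p:=\lfloor\min\{h/10^4,\sqrt d\}\rfloor\ge2000$. Consider an algorithm that makes at most $Q$ queries and finds an $8p$-optimal action at $s_0$ with probability at least $3/4$ in every deterministic two-action game satisfying Assumption~\ref{ass:linear}. Then
\[
Q\ge e^{p/200}/8000.
\]
\end{theorem}

Lemma~\ref{lem:G}, Proposition~\ref{prop:linear} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}. We note three consequences.

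First, let $d\ge h^2$ and $\varepsilon=h/2000$. A search of depth $\lceil h\ln2000\rceil$ with zero values at the leaves finds an $\varepsilon$-optimal action. The query complexity of deterministic two-action games is therefore $2^{\Theta(h)}$, both with and without exact features. For MDPs with the same parameters it is $O(d^2h)$.

Second, an algorithm that performs $n$ searches of depth $H$ makes at most $n2^H$ queries. For $d\ge h^2$ and large $h$, it must therefore have
\begin{equation}\label{eq:depth}
H\ge ch-\log_2n
\end{equation}
for an absolute constant $c>0$. An $m$-step rollout of a lookahead policy takes at most $m+1$ searches. So rollouts of polynomial length cannot replace lookahead, and neither can a different fitting rule or choice of training states. In contrast, the stability condition of \cite{wlls} depends only on $m+H$. There is no conflict, since the error bound in \cite{wlls} is for MDPs and depends on how well the features approximate the value of every policy evaluated.

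Third, the bound applies to robust MDPs in which nature selects, for each state and action, one of two pairs of reward and next state. Nature plays the role of the minimizer.

\section{Candidate Elimination With Linear Value Function Approximation}

Proposition~\ref{prop:base}(a) matches the dependence on $h$ in Theorem~\ref{thm:lower} up to a logarithm. In this section we match the dependence on $d$.

\subsection{The Algorithm}

We maintain a finite set $W$ of candidate value functions. If two candidates disagree, playing one against the other exposes a state where one of them violates the Bellman equation. The difficulty is that this state may rule out almost no other candidates. We therefore choose the two from a subset of $W$ on which this cannot happen.

Let $0<\varepsilon\le1$, and define
\[
D=d+1,\qquad L=\lceil\log_2(2dh/\varepsilon)\rceil,\qquad \xi=\frac{\varepsilon}{900h^4},\qquad \Lambda=C_0AL^2,\qquad \tau=2^{-\Lambda},
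\]
\[
q=\frac1{8AD^A},\qquad \Gamma=64\Lambda\ln\frac eq,\qquad N=1+\Bigl\lfloor e^{2\Gamma^2L\sqrt D}(17/\xi)^{7\Gamma\sqrt D}\Bigr\rfloor,\qquad \rho=\frac qN.
\]
We have $\log_2D\le L$, $\log(1/\xi)=O(L)$ and $\log\Gamma=O(\log(C_0AL))$. Hence we can fix the absolute integer constant $C_0$ so that
\begin{equation}\label{eq:tau}
(8\Gamma D^{3/2})^L\tau\le\xi/8,\qquad 2D^A\tau<\xi^A.
\end{equation}
Then $\Gamma=O(A^2L^3)$ and $\ln(1/\rho)=O(A^4L^7\sqrt d)$.

Initially, $W$ is a $(\tau h/2)$-net of $\{\Phi\theta:\norm{\Phi\theta}_\infty\le2h\}$ in $\norm\cdot_\infty$, contained in that set and of size at most $(9/\tau)^d$. A candidate $J$ \emph{passes} at $s$ if $|\min_au_{sa}(J)|\le\tau$, and \emph{fails} otherwise.

\paragraph{The core.} For $j\in\{1,A\}$, let $\mathcal P_j$ be the space of restrictions to $W$ of polynomials of degree at most $j$ on the column space of $\Phi$. Its dimension is at most $D^j$. For $U\subseteq W$, put
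\[
K_j(U)=\{f\in\mathcal P_j:|f|\le1\text{ on }W,\ |f|\le\tau\text{ on }U\},\qquad \varphi_j(U)=\log_2\frac{\vol K_j(U)}{\vol K_j(W)}.
\]
The \emph{core} $W_0$ is a nonempty subset $U$ of $W$ that maximizes
\begin{equation}\label{eq:core}
\ln|U|+\varphi_1(U)/\sqrt D+\varphi_A(U)/D^A.
\end{equation}
Let $\mathcal F$ consist of the functions $f\in\mathcal P_1$ such that $|f|\le1$ on $W$, $f<-\tau$ on at most $\rho|W_0|$ points of $W_0$, and $f\le\tau$ on at least $2q|W_0|$ points of $W_0$. These functions resemble the residual of an action that many candidates regard as optimal, at a state where few candidates fail. Define
\[
W_1=\{J\in W_0:f(J)\ge-\xi\text{ for all }f\in\mathcal F\}.
\]
Computing $W_0$ and $W_1$ requires no queries.

\paragraph{Duels.} Let $0<\zeta<1$. An action $a$ is \emph{$\zeta$-safe} for $(J,J')$ at $s$ if
\[
\sigma(s)\bigl(u_{sa}(J)-u_{sa}(J')\bigr)\le2\zeta.
\]
Suppose that $\norm{J-J'}_\infty\ge16\zeta h^2$. Order the pair and choose a starting state so that $J-J'\ge16\zeta h^2$ there. A \emph{$\zeta$-duel} walks from this state. It queries the current state and returns it if it has no $\zeta$-safe action. Otherwise, it takes the first safe action and draws the next state from $P_{sa}$. After $\lceil h\ln(1/\zeta)\rceil$ steps, it restarts.

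\begin{algorithm}[tb]
\caption{Candidate Elimination}\label{alg:main}
\textbf{Input}: $\Phi$, $\varepsilon$.
\begin{algorithmic}[1]
\STATE Let $W$ be the initial net, let $\mathcal L$ be an empty list, and let $\zeta=9h\xi$.
\STATE Compute $W_0$ and $W_1$ from $W$.
\STATE If $W_1$ has diameter less than $16\xi h^2$, add one of its points to $\mathcal L$ and remove $W_1$ from $W$. Otherwise, run a $\xi$-duel between two farthest points of $W_1$, and remove from $W$ all candidates that fail at the returned state.
\STATE If $W$ is nonempty, go to 2.
\STATE While $\mathcal L$ has two points at distance at least $16\zeta h^2$, run a $\zeta$-duel between them, and remove from $\mathcal L$ every $J$ with $|\min_au_{sa}(J)|>\zeta$ at the returned state $s$.
\STATE Output any member of $\mathcal L$, or $0$ if it is empty.
\end{algorithmic}
\end{algorithm}

\subsection{The Upper Bound}

The procedure is given in Algorithm~\ref{alg:main}. Its analysis rests on the following proposition, which holds in any game.

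\begin{proposition}\label{prop:progress}
We have $|W_0|\ge e^{-2\Lambda\sqrt D}|W|$ and $|W_1|\ge|W_0|/2$. If $J,J'\in W_1$ and a state $s$ has no $\xi$-safe action for $(J,J')$, then more than $\rho|W_0|$ candidates fail at $s$.
\end{proposition}

The main point is that $W_1$ is large. Although $\mathcal F$ lies in a space of dimension up to $D$, we show that on the core it has a net of size only $\exp(\tilde O(\sqrt d))$. The proof is in Appendices~\ref{app:rect} and~\ref{app:progress}.

\begin{theorem}\label{thm:upper}
Suppose that a turn-based stochastic game satisfies Assumption~\ref{ass:linear}, or only $\min_\theta\norm{\Phi\theta-J^*}_\infty\le\tau h/2$. Then Algorithm~\ref{alg:main} stops almost surely and outputs $J$ with $\norm{J-J^*}_\infty\le\varepsilon$. Its expected number of queries is at most
\[
\exp\Bigl(O\bigl(A^4\sqrt d\,\log^7(2dh/\varepsilon)\bigr)\Bigr).
\]
\end{theorem}

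The proof is in Appendix~\ref{app:upper}. The bound does not depend on $|\mathcal S|$, and the output is accurate at all states, including those never queried.

\subsection{A Lookahead Depth That Does Not Depend On The Features}

The depth in Proposition~\ref{prop:base}(a) grows with $d$, because it must offset $\delta_{FV}$. A variant of Algorithm~\ref{alg:main}, analyzed in Appendix~\ref{app:depth}, removes this dependence.

\begin{theorem}\label{thm:depth}
In a deterministic game satisfying Assumption~\ref{ass:linear}, one can find $J$ with $\norm{J-J^*}_\infty\le\varepsilon$ using $O(A^2D^{A+1}hL^5)$ searches of depth at most $\lceil h\ln(12h)\rceil+1$.
\end{theorem}

In particular, take $A=2$ and $d=\lceil h^2\rceil$. By \eqref{eq:depth}, the least depth at which polynomially many searches suffice is between $\Omega(h)$ and $O(h\log h)$ for games. For MDPs it is $1$.

\section{Extension To Simulators}

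In a stochastic game, $P_{sa}$ is often available only through a simulator, which returns $r(s,a)$ and a sample from $P_{sa}$. This does not change the answer, and we can summarize our bounds as follows.

\begin{corollary}\label{cor:main}
Fix $A\ge2$ and let $0<\varepsilon\le1$. Let $Q^*$ be the least number of queries with which an algorithm can find an $\varepsilon$-optimal action at $s_0$, with probability at least $3/4$, in every game satisfying Assumption~\ref{ass:linear}. There are constants $c,C>0$, with $C$ depending only on $A$, such that whenever $\min\{h,\sqrt d\}\ge C$,
\[
c\min\{h,\sqrt d\}\le\ln Q^*\le C\min\{h,\sqrt d\}\log^7(2dh/\varepsilon).
\]
This holds for deterministic games and for stochastic games, with either exact queries or simulator calls.
\end{corollary}

The proof is in Appendix~\ref{app:sim}.

\section{Conclusion}

With a fixed number of actions, a linear optimal value function makes the query complexity of planning polynomial for one player. For two players the complexity is $\exp(\tilde\Theta(\min\{h,\sqrt d\}))$. When $d\ge h^2$, lookahead combined with least squares is thus optimal up to logarithmic factors in the exponent, and no change of algorithm can remove its exponential cost in the worst case.

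Several questions remain open.
\begin{itemize}
\item There is a factor of $\log h$ between the necessary and sufficient depths.
\item Our upper bounds use the fact that some pure action is optimal at each state. We do not know whether $\sqrt d$ is the right exponent when the players move simultaneously.
\item Our games conceal a rare set of positions where the legal moves change. It would be useful to find a natural condition that excludes this and permits shallow search.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

(a) Discard dependent columns of $\Phi$, which only lowers $d$. Choose a set $\mathcal D$ of $d$ states that maximizes $|\det\Phi_{\mathcal D}|$. By Cramer's rule, the entries of $\Phi\Phi_{\mathcal D}^{-1}$ lie in $[-1,1]$. So the fitting operator $\mathcal MJ=\Phi\Phi_{\mathcal D}^{-1}J|_{\mathcal D}$ has norm $\delta_{FV}\le d$, and it fixes $J^*$. Hence $\mathcal MT^H$ is a contraction with modulus at most $d\alpha^H\le1/2$ and fixed point $J^*$. Every iteration uses the same $d$ searches.

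(b) Among the functions $J=\Phi\theta\in[0,h]^{\mathcal S}$ with $\prod_au_{sa}(J)=0$ at all queried states, choose one that maximizes $J(s_0)$. Since $J^*$ is eligible, $J(s_0)\ge J^*(s_0)$. From $s_0$, follow actions with $u_{sa}(J)=0$ for $n=\lceil h\ln(h/\varepsilon)\rceil$ steps. If this succeeds, the discounted reward collected is at least $J(s_0)-\alpha^nh$, so the first action is $\varepsilon$-optimal.

Otherwise, we reach a state whose polynomial $\prod_au_{sa}$ is nonzero at $J$, and we start again. This polynomial is linearly independent of those from earlier attempts, which vanish at $J$. All these polynomials have degree at most $A$ and vanish at $J^*$. So there are fewer than $\binom{d+A}{A}$ failures. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
The integral $\frac14\int_{-\pi}^{\pi}\operatorname{sgn}(t)\sin(nt)\,dt$ equals $1/n$ for odd $n$ and $0$ for even $n$. By Cauchy--Schwarz and Parseval's identity, for real vectors $v,w$,
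\[
|v^\top Bw|\le\frac14\int_{-\pi}^{\pi}\Bigl|\sum_l\sigma_lv_le^{\mathrm ilt}\Bigr|\,\Bigl|\sum_lw_le^{\mathrm ilt}\Bigr|\,dt\le\frac\pi2\norm v_2\norm w_2.
\]
Thus $\norm{\nabla G(w)}_1\le k(1+\pi/2)\le2.58k$ on $[-1,1]^k$. Comparison with integrals gives $3.45<\frac12\ln1001\le c_1\le1+\frac12\ln999<5$. Also,
\[
\sum_ic_i=\sum_{l<k,\ l\text{ odd}}\frac{k-l}{l}=k\Bigl(c_1-\frac12\Bigr)\ge2.95k.
\]
Since $2.58/2.95<0.9$ and $c_i\le c_1$, part (a) follows. For (b),
\[
\sigma_i\,\partial_iG(w)=1+\sum_{l>i,\ l-i\text{ odd}}\frac{w_l}{l-i}-\sum_{l<i,\ i-l\text{ odd}}\frac{w_l}{i-l}\ge1+c_i-\frac{c_1}5\ge c_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We work with the rewards before rescaling. The derivative of $C(X,v)$ in $v_j$ is the inner product of $\nabla G(Xv/p)$ with column $j$ of $X$. By Lemma~\ref{lem:G}(a),
\begin{equation}\label{eq:lip}
|\partial R(X,Y)/\partial Y_{ij}|\le0.9c_i\le\beta c_i\qquad\text{on }[-1,1]^{k\times p}.
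\end{equation}
Since $\alpha^{-t}\le1/\beta$, every reward lies in $[-5,5]$.

Let $Y[z]$ be obtained from $Y$ by replacing each zero in column $j$ by $z_j$, for all $j$. Let $\kappa=\beta pG(\one)/(1-\beta)$, and define
\[
V_z(X,Y)=\alpha^{-t}\Bigl[R(X,Y[z])-R(X,Y)+\beta\bigl(C(Y[z],z)+\kappa\bigr)\Bigr].
\]
When $Y=0$, every row of $Y[z]$ equals $z$. Since $G(0)=0$ and $\sum_i\lambda_i=1$,
\begin{equation}\label{eq:start}
V_z(X,0)=C(X,z)+\beta(pG(\one)+\kappa)=C(X,z)+\kappa.
\end{equation}

Fix a state $(X,Y)$ whose first zero is at $(i,j)$. Let $Q_b$ be the reward of action $b$ in the base game plus $\alpha$ times the value of $V_z$ at the next state. Then
\[
Q_b=\alpha^{-t}\Bigl[R(X,Y^b[z])-R(X,Y)+\beta\bigl(C(Y^b[z],z)+\kappa\bigr)\Bigr].
\]
For $t<kp-1$ this follows from the definition of $V_z$, and for $t=kp-1$ it follows from \eqref{eq:start}. If $b=z_j$, then $Y^b[z]=Y[z]$, so $Q_{z_j}=V_z(X,Y)$. This proves the Bellman equation at forced states.

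If the state is not forced, then $w=Y[z]z/p$ satisfies $w_l\le1/5$ for $l<i$ and $w_l=1$ for $l>i$. Writing $-z_j$ instead of $z_j$ lowers $w_i$ by $2/p$ and leaves the other coordinates unchanged. The function $G$ is affine in $w_i$. So \eqref{eq:lip} and Lemma~\ref{lem:G}(b) give
\[
\sigma_i(Q_{z_j}-Q_{-z_j})\ge\alpha^{-t}\bigl(2\beta\sigma_i\,\partial_iG(w)-2\beta c_i\bigr)\ge0.
\]
The Bellman equation therefore holds at every state $(X,Y)$. Since $s_0$ is never revisited, $V_z$ is the value of $\mathcal G_z$ at these states. After rescaling, the value is $(V_z+5h)/10$.

For fixed $Y$, the matrix $Y[z]$ is affine in $z$. So is the vector $Y[z]z$, because $z_j^2=1$. As $G$ is quadratic, the value at $(X,Y)$ is a linear combination of the monomials $1$, $z_j$ and $z_jz_{j'}$ with $j<j'$. We take its coefficients as the features of $(X,Y)$. These features are set to zero at $s_0$, and the indicator of $s_0$ is added as a last feature. This gives Assumption~\ref{ass:linear}.

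Finally, the quadratic part of $G$ is even, so \eqref{eq:start} gives $V_z(X_0,0)-V_z(-X_0,0)=2k\ip{\one,z}$. Multiplying by $\alpha/10$ gives the stated difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $2+p(p+1)/2\le p^2\le d$, and we pad $\Phi$ with zero columns. Draw $\omega\in\{\pm1\}$ uniformly. Given $\omega$, draw the coordinates of $z$ independently with mean $\omega/10$. For each fixed $y\in\{\pm1\}^p$, Hoeffding's inequality gives
\[
\Pr(\ip{y,z}>p/5)\le e^{-p/200},\qquad \Pr(\omega\ip{\one,z}<p/20)\le e^{-p/800}\le1/8.
\]
So any fixed state is forced with probability at most $ke^{-p/200}$. When $\omega\ip{\one,z}\ge p/20$, action $-\omega$ loses at least $\alpha kp/100\ge9p$ at $s_0$.

Fix the random seed of the algorithm. Run it on the base game, stopping with an arbitrary output if it exceeds $Q$ queries or gives no output. The queried states and the output $b_0$ of this run do not depend on $(\omega,z)$. If none of these states is forced, the run on $\mathcal G_z$ is identical. Success on $\mathcal G_z$ thus requires that one of them is forced, or that $\omega\ip{\one,z}<p/20$, or that $b_0=\omega$. Averaging over the seed,
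\[
\tfrac34\le1000\,Qe^{-p/200}+\tfrac18+\tfrac12.\qedhere
\]
\end{proof}

\section{Small Entries In Nonnegative Low-Rank Matrices}\label{app:rect}

Notation in this appendix is local to it.

\begin{lemma}\label{lem:rect}
Let $M\in[0,1]^{X\times Y}$ have rank at most $k$, where $X,Y$ are finite and $k\ge1$. Suppose that at least a fraction $q>0$ of its entries are at most $\delta\in(0,1/2]$. Let $\Gamma\ge64\lceil\log_2(1/\delta)\rceil\ln(e/q)$ and $b\ge1$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$ such that
\[
|X'|\ge e^{-\Gamma b}|X|,\qquad |Y'|\ge e^{-\Gamma(1+k/b)}|Y|,\qquad M\le\Gamma\sqrt k\,\delta\ \text{ on }X'\times Y'.
\]
\end{lemma}

\begin{proof}
We draw an entry $(x,y)$ from a distribution that favors small entries. We then reveal noisy information until $x$ and $y$ are conditionally independent, and show that little information is needed.

\emph{Factorization.} Let $\nu,\mu$ be distributions with full support on $X,Y$. The singular value decomposition of the matrix $(\sqrt{\nu(x)\mu(y)}\,M_{xy})$ gives vectors $U_x,V_y\in\mathbb R^k$ with
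\begin{equation}\label{eq:factor}
M_{xy}=\ip{U_x,V_y},\qquad \E_\nu\norm{U_x}_2^2=\E_\mu\norm{V_y}_2^2\le\sqrt k\,\bigl(\E_{\nu\otimes\mu}M^2\bigr)^{1/2}.
\end{equation}
Indeed, both expectations equal the sum of the singular values.

\emph{Observations.} Put $R=\lceil\log_2(1/\delta)\rceil$ and $\ell=\ln(e/q)\ge1$. Let $\gamma_0=0$ and $\gamma_r=2^{r-1}$ for $1\le r\le R$, so that $1/(2\delta)\le\gamma_R\le1/\delta$. Let $\pi_0$ be uniform on $X\times Y$, and let $\pi_r=e^{-\gamma_rM}\pi_0/Z_r$ be normalized to have mass one. The hypothesis gives $e^{-\ell}\le Z_r\le1$.

Draw $(x,y)$ from $\pi_R$, and write $\E$ for expectation in this experiment. We define observations $g_1,\dots,g_R$ recursively, with $O_r=(g_1,\dots,g_r)$. Let $\nu_r$ and $\mu_r$ be the conditional laws of $x$ and of $y$ given $O_r$. They have full support. Put $m_r=(\E_{\nu_r\otimes\mu_r}M^2)^{1/2}$. Choose $U,V$ as in \eqref{eq:factor} for $(\nu_r,\mu_r)$, measurably in $O_r$, and let
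\[
g_{r+1}=s_rU_x-t_rV_y+\eta_{r+1},\qquad s_r^2=(\gamma_{r+1}-\gamma_r)\frac b{\sqrt k},\qquad t_r^2=(\gamma_{r+1}-\gamma_r)\frac{\sqrt k}b.
\]
Here $s_r,t_r>0$, and the $\eta_r$ are independent standard Gaussian vectors.

Given the observations, the likelihood of $g_{r+1}$ is a function of $x$, times a function of $y$, times $e^{s_rt_r\ip{U_x,V_y}}=e^{(\gamma_{r+1}-\gamma_r)M_{xy}}$. Consequently, if the same observation rules are used with the prior $\pi_r$, the posterior $\tilde\pi_r$ given $O_r$ is a product measure.

\emph{Size of the entries.} We claim that
\begin{equation}\label{eq:rms}
\gamma_r\E m_r\le4\ell\qquad(1\le r\le R).
\end{equation}
Define the following functions of $O_r$:
\[
w=\E_{\tilde\pi_r}e^{-(\gamma_R-\gamma_r)M}\le1,\qquad v=\E_{\tilde\pi_r}e^{\gamma_rM}.
\]
The actual posterior is $e^{-(\gamma_R-\gamma_r)M}\tilde\pi_r/w\le\tilde\pi_r/w$. Since $\tilde\pi_r$ is a product measure, $\nu_r\otimes\mu_r\le\tilde\pi_r/w^2$. The function $(1+\ln u)^2$ is increasing and concave on $[1,\infty)$. Jensen's inequality with $u=e^{\gamma_rM}$ therefore gives
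\[
\gamma_rm_r\le1+\ln(v/w^2).
\]
The actual law of $O_r$ has density $wZ_r/Z_R$ with respect to its law under the prior $\pi_r$. Hence
\[
\E[1/w]=Z_r/Z_R\le e^\ell,\qquad \E v\le(Z_r/Z_R)\,\E_{\pi_r}e^{\gamma_rM}=1/Z_R\le e^\ell.
\]
A second use of Jensen's inequality gives $\gamma_r\E m_r\le1+3\ell$, which proves \eqref{eq:rms}. Since $m_0\le1$, we also have $(\gamma_{r+1}-\gamma_r)\E m_r\le4\ell$ for $0\le r<R$.

\emph{Information revealed.} Consider a reference experiment in which $(x,y)$ has law $\pi_0$ and the term $s_rU_x$ is omitted from every observation. There, $x$ is uniform and independent of $O_R$. Compare the two joint laws of $(x,y,O_R)$. By data processing, the chain rule for relative entropy, and \eqref{eq:factor},
\[
\E\KL(\nu_R\,\|\,\mathrm{unif})\le\KL(\pi_R\,\|\,\pi_0)+\frac12\sum_{r<R}s_r^2\sqrt k\,\E m_r\le\ell+2R\ell b.
\]
Omitting $t_rV_y$ instead gives $\E\KL(\mu_R\,\|\,\mathrm{unif})\le\ell+2R\ell k/b$. Also, $\E m_R\le8\ell\delta$ by \eqref{eq:rms}.

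\emph{The submatrix.} By Markov's inequality, there is a value of $O_R$ for which these three nonnegative quantities are each at most four times the bound on their mean. Fix it, and apply \eqref{eq:factor} to $(\nu_R,\mu_R)$. Let $X'$ and $Y'$ consist of the indices whose vectors have squared norm at most $64\ell\sqrt k\,\delta$. Then $M\le64\ell\sqrt k\,\delta$ on $X'\times Y'$, and $\nu_R(X'),\mu_R(Y')\ge1/2$.

Data processing gives $\KL(\nu_R\,\|\,\mathrm{unif})\ge\frac12\ln(|X|/|X'|)-\ln2$, and likewise for $Y'$. Therefore
\[
\ln\frac{|X|}{|X'|}\le10\ell+16R\ell b\le\Gamma b,\qquad \ln\frac{|Y|}{|Y'|}\le10\ell+16R\ell k/b\le\Gamma(1+k/b).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:progress}}\label{app:progress}

Write $\norm f=\max_{J\in W_0}|f(J)|$.

\begin{lemma}\label{lem:core}
The core satisfies $|W_0|\ge e^{-2\Lambda\sqrt D}|W|$ and has the following properties.
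\begin{enumerate}
\item[(a)] For every nonempty $U\subseteq W_0$ there is a subspace $E\subseteq\mathcal P_1$, of dimension at most $\sqrt D\ln(|W_0|/|U|)$, such that the following holds. If $\delta\ge\tau$, $f\in\mathcal P_1$, $|f|\le1$ on $W$ and $|f|\le\delta$ on $U$, then $f$ is within $2D\delta$ of $E$ in $\norm\cdot$.
\item[(b)] If $f\in\mathcal P_A$, $|f|\le1$ on $W$ and $\norm f>2D^A\tau$, then $|f|>\tau$ on at least $|W_0|/(2D^A)$ points of $W_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K_j(W)=\tau K_j(\emptyset)$, we have $0\le\varphi_j\le D^j\Lambda$. Comparing $W_0$ with $W$ in \eqref{eq:core} gives the bound on $|W_0|$. Neither $\varphi_j$ decreases when $U$ shrinks. So for nonempty $U\subseteq W_0$, maximality gives
\begin{equation}\label{eq:phi}
\varphi_1(U)-\varphi_1(W_0)\le\sqrt D\ln\frac{|W_0|}{|U|},\qquad \varphi_A(U)-\varphi_A(W_0)\le D^A\ln\frac{|W_0|}{|U|}.
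\end{equation}

We use the following fact. If $K$ is a symmetric convex body in dimension $n$ and $f\notin2nK$, then the convex hull of $K$ and $\pm f$ has at least twice the volume of $K$. To see this, choose linear coordinates whose last coordinate lies in $[-1,1]$ on $K$ and exceeds $2n$ at $f$. Let $v$ be the volume of the section of $K$ where this coordinate is zero. By Brunn's theorem no parallel section is larger, so $\vol K\le2v$. The double cone over this section with apexes $\pm f$ has volume at least $4v$.

For (a), start with $K=K_1(W_0)$. While some $f\in K_1(U)$ lies outside $2DK$, replace $K$ by the convex hull of $K$ and $\pm f$. The volume doubles each time, and $K\subseteq K_1(U)$ throughout. By \eqref{eq:phi}, there are at most $\sqrt D\ln(|W_0|/|U|)$ steps. If $E$ is the span of the added functions, then $K_1(U)\subseteq E+2DK_1(W_0)$. Apply this to $(\tau/\delta)f\in K_1(U)$.

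For (b), let $U=\{J\in W_0:|f(J)|\le\tau\}$, and suppose that it is nonempty. Then $f\in K_A(U)$ and $f\notin2D^AK_A(W_0)$, so $\varphi_A(U)\ge\varphi_A(W_0)+1$. By \eqref{eq:phi}, $|U|/|W_0|\le e^{-1/D^A}\le1-1/(2D^A)$.
\end{proof}

\begin{lemma}\label{lem:net}
The set $\mathcal F$ does not contain $N$ functions at pairwise distances greater than $\xi/2$ in $\norm\cdot$.
\end{lemma}

\begin{proof}
Suppose that $F_0$ is such a family. Let $Y$ be the set of points of $W_0$ at which every $f\in F_0$ is at least $-\tau$. It omits at most $N\rho|W_0|=q|W_0|$ points. So each $f\in F_0$ is at most $\tau$ on at least a fraction $q$ of $Y$.

Put $\delta_j=(8\Gamma D^{3/2})^j\tau$. By \eqref{eq:tau}, $\delta_j\le\xi/8$ for $j\le L$. We construct families $F_0\supseteq\dots\supseteq F_L$ and subspaces $E_j\subseteq\mathcal P_1$ containing the constants, such that each $f\in F_j$ has an approximation $\tilde f\in E_j$ with $\norm{f-\tilde f}\le\delta_j$. Let $k_j=\dim E_j$, and start with $E_0=\mathcal P_1$.

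Given $F_j$ and $E_j$, consider the matrix
\[
M_{fJ}=(\tilde f(J)+2\delta_j)/4,\qquad f\in F_j,\ J\in Y.
\]
Its entries lie in $[0,1]$, its rank is at most $k_j$, and at least a fraction $q$ of its entries are at most $\delta_j$. Apply Lemma~\ref{lem:rect} with $b=2\Gamma\sqrt D$. We obtain $F_{j+1}\subseteq F_j$ and $U\subseteq Y$ with
\[
|F_{j+1}|\ge e^{-2\Gamma^2\sqrt D}|F_j|,\qquad \ln\frac{|W_0|}{|U|}\le1+\Gamma+\frac{k_j}{2\sqrt D},
\]
such that $-\tau\le f\le4\Gamma\sqrt D\,\delta_j$ on $U$ for all $f\in F_{j+1}$. Let $E_{j+1}$ be spanned by the constants and the subspace that Lemma~\ref{lem:core}(a) gives for $U$. Then every $f\in F_{j+1}$ is within $\delta_{j+1}$ of $E_{j+1}$, and
\[
k_{j+1}\le1+\sqrt D(1+\Gamma)+k_j/2\le k_j/2+3\Gamma\sqrt D.
\]

Since $k_0\le D\le2^L$, we get $k_L\le7\Gamma\sqrt D$. The approximations $\tilde f$ for $f\in F_L$ satisfy $\norm{\tilde f}\le2$ and are more than $\xi/4$ apart. The usual volume bound for packings now gives
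\[
Ne^{-2\Gamma^2L\sqrt D}\le|F_L|\le(1+16/\xi)^{k_L}\le(17/\xi)^{7\Gamma\sqrt D},
\]
which contradicts the definition of $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:progress}]
The bound on $|W_0|$ is in Lemma~\ref{lem:core}. Take a maximal subset of $\mathcal F$ with pairwise distances greater than $\xi/2$. By Lemma~\ref{lem:net} it has fewer than $N$ members. So all its members are at least $-\tau$ on all but $q|W_0|$ points of $W_0$. At the remaining points, every $f\in\mathcal F$ is at least $-\tau-\xi/2\ge-\xi$. Hence $|W_1|\ge(1-q)|W_0|\ge|W_0|/2$.

Now let $J,J'\in W_1$, and suppose that at most $\rho|W_0|$ candidates fail at $s$. We find a $\xi$-safe action. Assume $\sigma(s)=1$; otherwise exchange $J$ and $J'$ in what follows. Let
\[
I=\{a:|u_{sa}(J)|>\xi\},\qquad f=\prod_{a\in I}u_{sa},
\]
where the empty product is $1$. Then $|f|\le1$ on $W$ and $|f(J)|\ge\xi^A>2D^A\tau$. By Lemma~\ref{lem:core}(b), at least $(1/(2D^A)-\rho)|W_0|\ge|W_0|/(4D^A)$ points of $W_0$ pass at $s$ and have $|f|>\tau$.

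Each of these points has an action with $|u_{sa}|\le\tau$, and this action cannot belong to $I$. So a single action $a\notin I$ has $|u_{sa}|\le\tau$ on at least $2q|W_0|$ points. Moreover, $u_{sa}\ge-\tau$ at every point that passes. Hence $u_{sa}\in\mathcal F$, and so $u_{sa}(J')\ge-\xi$. Since $a\notin I$, we have $u_{sa}(J)\le\xi$. Thus $a$ is $\xi$-safe.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Cost of a duel.} Consider one walk of a $\zeta$-duel, for any $\zeta\in(0,1)$. Let $\Delta=J-J'$ and $n=\lceil h\ln(1/\zeta)\rceil$. We have $\norm\Delta_\infty\le4h$, and a safe action satisfies $\Delta(s)\le8h\zeta+\alpha P_{sa}\Delta$. Summing along the walk until it returns a state or completes $n$ steps gives
\[
16\zeta h^2\le8\zeta h^2+4h\Pr(\text{the walk returns a state})+4h\alpha^n.
\]
Since $\alpha^n\le\zeta$, the probability is at least $\zeta$. A duel therefore makes at most $n/\zeta$ queries in expectation. In a deterministic game, its first walk succeeds.

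\emph{Number of duels.} By Proposition~\ref{prop:progress}, each execution of Step 3 removes at least a fraction $\rho e^{-2\Lambda\sqrt D}$ of $W$. The number of executions, and hence the length of $\mathcal L$, is at most
\[
1+\rho^{-1}e^{2\Lambda\sqrt D}\,d\ln(9/\tau)=\exp(O(A^4L^7\sqrt d)).
\]
Each duel in Step 5 removes at least one of its two participants. Indeed, suppose that both have $|\min_au_{sa}|\le\zeta$ at the returned state. If $\sigma(s)=1$, the action minimizing $u_{sa}(J)$ is $\zeta$-safe. If $\sigma(s)=-1$, the action minimizing $u_{sa}(J')$ is $\zeta$-safe. Both cases contradict the choice of $s$. This proves the query bound, without any assumption on $J^*$.

\emph{Accuracy.} The initial net contains a point $J^\circ$ with $\norm{J^\circ-J^*}_\infty\le\tau h$. By \eqref{eq:res}, $|\min_au_{sa}(J^\circ)|\le\tau/2$ at every state. In particular, $J^\circ$ passes at every queried state, and this is all that we use about its residuals.

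The point $J^\circ$ can thus leave $W$ only as a member of a set $W_1$ of small diameter. At that time, some $J^\sharp$ with $\norm{J^\sharp-J^\circ}_\infty\le16\xi h^2$ enters $\mathcal L$. At every queried state,
\[
|\min_au_{sa}(J^\sharp)|\le\tau+8h\xi\le\zeta,
\]
so $J^\sharp$ is never removed. The output is therefore within $16\zeta h^2+16\xi h^2+\tau h\le161\xi h^3\le\varepsilon$ of $J^*$. \qed

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

Let $H=\lceil h\ln(12h)\rceil$ and $\rho'=1/(4D^A\Lambda)$. We use $\zeta=49h^2\xi$ in Algorithm~\ref{alg:main} and replace Steps 2 and 3 by the following iteration.

Choose a nonempty $W_0\subseteq W$ that maximizes $\ln|U|+\varphi_A(U)/(D^A\Lambda)$. The proof of Lemma~\ref{lem:core} gives $|W_0|\ge|W|/e$, and gives part (b) with $2\rho'|W_0|$ in place of $|W_0|/(2D^A)$. Let $\Delta$ be the diameter of $W_0$. If $\Delta\le96h^3\xi$, add one point of $W_0$ to $\mathcal L$ and remove $W_0$ from $W$.

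Otherwise, take $J_1,J_2\in W_0$ and a state $\bar s$ with $J_1(\bar s)-J_2(\bar s)=\Delta$. For each $i\in\{1,2\}$, walk $H$ steps from $\bar s$ as follows. At the current state $s$, search to depth $H+1$. If more than $\rho'|W_0|$ points of $W_0$ have failed at states queried in this iteration, remove them and end the iteration. If not, apply part (b) to the product of those $u_{sa}$ with $|u_{sa}(J_i)|>\xi$. As in Appendix~\ref{app:progress}, we get a point $J'\in W_0$ that has not yet failed and an action $a$ with
\[
|u_{sa}(J')|\le\tau,\qquad |u_{sa}(J_i)|\le\xi.
\]
Take this action, and let $s'$ be the next state.

We claim that the iteration ends before both walks are complete. If it does not, some $\bar J\in W_0$ passes at all states queried in the iteration. At each step, $J'$ and $\bar J$ both pass throughout the search tree. By \eqref{eq:res} and contraction, they differ by at most $\omega:=\alpha^H\Delta+8h^2\tau$ at both $s$ and $s'$. Hence
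\[
|(J_i-\bar J)(s)|\le\alpha|(J_i-\bar J)(s')|+4h(\xi+\tau)+2\omega.
\]
Summing along the walk,
\[
|(J_i-\bar J)(\bar s)|\le(2h+1)\alpha^H\Delta+24h^3\xi\le\Delta/4+24h^3\xi.
\]
Adding these bounds for $i=1,2$ gives $\Delta\le96h^3\xi$, a contradiction.

Every iteration thus removes at least a fraction $\rho'/e$ of $W$, so there are $O(D^{A+1}\Lambda^2)$ iterations. Each uses at most $2H=O(hL)$ searches. Step 5 runs no more duels than there were iterations, and each costs $O(hL)$ queries. This gives the stated count.

As in Appendix~\ref{app:upper}, the list receives a point within $96h^3\xi$ of $J^\circ$. Its residuals satisfy $|\min_au_{sa}|\le\tau+48h^2\xi\le\zeta$, so it is never removed. The final error is at most $16\zeta h^2+96h^3\xi+\tau h\le881h^4\xi\le\varepsilon$. \qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:sim}

An exact query can imitate a simulator call. So the lower bound follows from Theorem~\ref{thm:lower}, after duplicating actions if $A>2$. It remains to prove two upper bounds for stochastic games with a simulator.

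For the bound in $h$, use sparse sampling \cite{kmn} with depth $H=\lceil h\ln(4h/\varepsilon)\rceil$ and $n$ samples per action at each node. By Hoeffding's inequality and a union bound, a value of $n$ polynomial in $Ah/\varepsilon$ makes every sample mean of $r+\alpha J^*$ in the tree accurate to $\varepsilon/(4h)$, with probability at least $3/4$. Maxima and minima are nonexpansive, so the action values computed at the root are accurate to $\varepsilon/2$. For fixed $A$, the cost is $O((An)^H)=\exp(O(hL^2))$.

For the bound in $d$, run Algorithm~\ref{alg:main} with accuracy $\varepsilon/4$ on the empirical game obtained by drawing $n$ samples per action when a state is first queried. The bound $\bar Q$ on the expected number of queries in Appendix~\ref{app:upper} holds for every game. Stop after $12\bar Q$ queries, which truncates the run with probability at most $1/12$.

In the true game, the fixed point $J^\circ$ of the net has $|\min_au_{sa}(J^\circ)|\le\tau/2$ everywhere. The samples at a newly queried state are fresh. So by Hoeffding's inequality, $J^\circ$ fails there in the empirical game with conditional probability at most $2Ae^{-n\tau^2/2}$. With $n=O(\tau^{-2}\ln(A\bar Q))$, it passes at all queried states with probability at least $11/12$. The accuracy argument of Appendix~\ref{app:upper} then gives $\norm{J-J^*}_\infty\le\varepsilon/4$.

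Finally, estimate each $P_{s_0a}J$ to within $\varepsilon/4$, with total failure probability at most $1/12$, and act greedily. The action is $\varepsilon$-optimal with probability at least $3/4$. For fixed $A$, the total number of samples is $\exp(O(L^7\sqrt d))$. \qed

\end{document}
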